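# The Mézard–Parisi formula on locally tree-like lattices with unimodal couplings and even or Poissonian connectivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method uses only the local tree structure of a lattice, but the proofs of its predictions in the spin glass phase rely on the randomness of the graph. We show that, in zero field, the Mézard–Parisi free energy is exact on every sequence of graphs converging locally to a Galton–Watson tree, under two conditions. The first concerns the connectivities. It holds when they are bounded and even, at most four, or Poissonian, and for any fixed connectivity once at least half of the links are deleted at random. The second concerns the couplings. It holds at all temperatures for every symmetric unimodal law with finite mean, and above a temperature independent of the connectivity for a class of smooth bimodal laws. One application is the diluted Edwards–Anderson model in high dimension. Binary couplings are not covered.

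## I. Introduction

The definition of a spin glass on the Bethe lattice is ambiguous. A tree has no frustration, so the frustration must come from the way in which the tree is closed. Mézard and Parisi [1] chose to close it at random, and developed the cavity method with replica symmetry breaking for that lattice. Their equations refer only to the local tree structure. It is therefore natural to ask whether their answer holds however the tree is closed.

Much is known for random graphs. Interpolation shows that the cavity functional bounds the free energy [2,3,4], and there is a variational formula for random regular graphs [5]. For Poissonian random graphs the Mézard–Parisi formula has recently been proved [6,7]. These arguments attach new links to uniformly chosen vertices, which cannot be done on a given graph.

For general tree-like graphs, locality of the free energy is known for ferromagnets [8]. For spin glasses, Montanari and Ren [9] obtain it under a spectral condition, which for binary couplings and connectivity $d$ reads $\beta<1/(4\sqrt{d-1})$ and lies inside the paramagnetic phase. At low temperature, deterministic lattices have been treated when the connectivity diverges [10,11].

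Here we treat finite connectivities, including the spin glass phase. The proof has three parts.

1. A positivity property of the cavity iteration shows that a slightly regularized solution has no jump in its hierarchy of states.
2. A solution without jumps can be sampled by a local procedure on any tree-like graph, together with its replicas.
3. These replicas give tangent planes to the true free energy. A convexity inequality then forces the true energy to equal that of the cavity solution.

The third part uses the log-concavity of Gaussian couplings conditioned on a Gibbs sample, which also appears in [11], and the Föllmer representation of entropy [12]. The first combines the positivity behind [2,3] with a classical argument for positive definite functions on semigroups [13]. A related convexity for fully connected models is used in [14]. The second draws on endogeny [15], on sampling by gradual observation [16], and on percolative entropy [17]. A resampling of messages is used for monotone recursions in [18].

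Section II states the result. Section III formulates the cavity equations and Section IV excludes jumps. Section V builds a solution on the infinite tree, and Section VI compares it with the finite lattice. The sampling theorem is proved in the Appendix.

## II. The lattices and the result

### A. The lattices

Let $(p_d)$ be a law on $\{0,1,\dots\}$ whose generating function $g(z)=\sum p_dz^d$ is entire. Put $\bar d=g'(1)>0$ and $\bar k=g''(1)/\bar d$. In the associated Galton–Watson tree the root has $d$ children with probability $p_d$, and every other vertex has $d-1$ children with probability $dp_d/\bar d$.

Let $G_N$ be any graphs with $N\to\infty$ vertices and $M$ links such that $M/N\to\bar d/2$ and the neighbourhood of a uniform vertex converges in law to this tree. We assume
$$g''''\ge 0\quad\text{on }[-1,1].\tag{G}$$

This holds if all connectivities are even, if all are at most four, or if the law is Poissonian. It holds for every $g$ after each link is kept independently with probability $\pi\le1/2$, since $g(z)$ becomes $g(1-\pi+\pi z)$.

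### B. The couplings

The couplings $J_e$ are independent with a symmetric law $P$. Writing $\sigma_e=\sigma_i\sigma_j$ for $e=ij$, set
$$F_N(\beta)=\frac1N\,E\ln\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\beta\sum_eJ_e\sigma_e\Big).$$

Call a symmetric law *elementary at $\beta$* if it is the law of $\varphi(X)$, where:

- $X$ has density $e^{-U}$ with respect to the standard Gaussian, with $U$ convex;
- $\varphi$ is strictly increasing and $2\beta\sup\varphi''<1$;
- $U$ and $\varphi$ are $C^2$, with bounded first and second derivatives.

Call $P$ *admissible at $\beta$* if it is a limit, in the Wasserstein distance $W_1$, of finite mixtures of such laws.

Every symmetric unimodal law with finite mean is admissible at all $\beta$. Indeed, it is a mixture of centred uniform laws by Khintchine's theorem. A uniform law is approached by confining a Gaussian to a short interval with a convex $U$ and taking $\varphi$ linear.

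The smoothed binary law with $U=0$ and $\varphi(x)=\eta x+\tanh(x/w)$, where $\eta,w>0$, is admissible for $\beta\le w^2/2$. At large connectivity this reaches far below the critical temperature, since $\beta_c$ is of order $\bar k^{-1/2}$.

### C. The cavity functional

A *cascade* is a function $x(\omega_0,\dots,\omega_L)\in[-1,1]$ of independent variables, which carry *levels* $0=m_0<m_1<\dots<m_L<1$. For a function $Y$ of these variables, put
$$Y_L=Y,\qquad Y_{\ell-1}=\frac1{m_\ell}\ln E_{\omega_\ell}e^{m_\ell Y_\ell},\qquad \mathcal EY=EY_0 .$$
Cascades appearing together are independent, and variables of equal level are grouped. Define
$$\psi(x_1,\dots,x_n)=\mathcal E\ln\frac12\sum_{\sigma=\pm1}\prod_i(1+x_i\sigma).$$
Let $Tx=\theta x$, where $\theta=\tanh\beta J$ is a new variable of level 0. The Mézard–Parisi functional is
$$\mathcal P_\beta(x)=\ln2+\frac{\bar d}2E\ln\cosh\beta J+\sum_dp_d\,\psi(\underbrace{Tx,\dots,Tx}_{d})-\frac{\bar d}2\,\psi(Tx,x).$$
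For fixed connectivity and $L=1$ this is the one step ansatz of [1]. Let $p(\beta)$ be its infimum over all cascades.

**Theorem 1.** *Assume (G), and let $P$ be admissible at $\beta$. Then $F_N(\beta)\to p(\beta)$.*

**Corollary.** *Let $P$ be symmetric and unimodal with finite mean.*

*(a) Under (G), $F_N(\beta)\to p(\beta)$ for every $\beta$, and the mean ground state energy per spin tends to $-\lim_{\beta\to\infty}p(\beta)/\beta$. This covers all regular graphs of diverging girth whose degree is three or even.*

*(b) Keep each link of the torus $(\mathbb Z/n\mathbb Z)^D$, $n\ge3$, with probability $c/2D$. As $D\to\infty$, the same limits hold with the Poisson law of mean $c$.*

For (a), $F_N/\beta$ is within $\ln2/\beta$ of its zero temperature value. For (b), the diluted torus converges locally in probability to the Poissonian tree, and $M/N\to c/2$ in $L^1$.

Both $F_N$ and $\mathcal P_\beta$ are uniformly Lipschitz in $P$ for $W_1$. **From now on $P$ is therefore a finite mixture of elementary laws.** Each link carries a label which selects its functions $U,\varphi$. We fix $\vartheta\in(0,1]$ with $2\beta\sup\varphi''\le1-\vartheta$ for every label. Since $J$ is now sub-Gaussian, the numbers $c_r=E\theta^r$, for $r$ even, are positive and decay faster than any power of $r$.

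## III. The formulation of the cavity equations

### A. Reweighting and moving the levels

The *tilt by $Y$* is the probability law with density
$$\exp\sum_{\ell\ge1}m_\ell(Y_\ell-Y_{\ell-1})=\exp\sum_{\ell<L}w_\ell(Y-Y_\ell),\qquad w_\ell=m_{\ell+1}-m_\ell. \tag{1}$$
A tilted cascade is again a cascade, once its conditional laws are encoded by independent variables. The definition gives the chain rule $\mathcal E(Y+Y')=\mathcal EY+\mathcal E^{Y}Y'$, where $\mathcal E^Y$ uses the tilted conditional laws.

**Lemma 1.** *Let $|Y|\le B$. Moving each level by at most $s$ within $[0,1]$ changes $Y_0$ by at most $Cse^{CB}$. If the move is $m\mapsto f(m)$, with $f(0)=0$ and $|f'-1|\le s$, the same bound holds for every partial sum of the first exponent in (1).*

*Proof.* The derivative of $Y_{j-1}$ in $m_j$ is $m_j^{-2}\int_0^{m_j}m\,\mathrm{Var}_m(Y_j)\,dm$, where $\mathrm{Var}_m$ uses the weight $e^{mY_j}$ on $\omega_j$. This is at most $e^{2B}\mathrm{Var}_{m_j}(Y_j)$. The derivative of an earlier $Y_\ell$ is the tilted conditional mean of this quantity. Under the tilt, $(Y_j)$ is a submartingale bounded by $B$, so its conditional variances have expected sum at most $4B^2$.

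Integrate along the move. The order of two variables is irrelevant when their levels cross. The last claim follows by summation by parts. ∎

We apply the lemma conditionally on the connectivity and couplings, with $B=2\beta\sum|J_i|$. All exponential moments of this $B$ are finite.

### B. The replica representation

We recall the following properties of Ruelle cascades [19,20,21]. Given the levels, there are random weights $W_\alpha$ on the leaves of a tree of depth $L$ such that
$$\mathcal EY=E\ln\sum_\alpha W_\alpha e^{Y^\alpha},$$
where each node of depth $\ell$ carries an independent copy of $\omega_\ell$.

Leaves drawn with weights proportional to $W_\alpha e^{Y^\alpha}$ are described by a random ultrametric array $t=(t_{ab})$, whose law depends neither on $Y$ nor on the levels. Replicas $a,b$ share $\omega_\ell$ when $m_\ell\le t_{ab}$. Given $t$, the variables are drawn along this genealogy with the tilted conditional laws. Each $t_{ab}$ is uniform on $[0,1]$. For each shape of the genealogy, with its branchings ordered, the density of the branching heights is a monomial. It is a positive constant for binary shapes.

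Multiplying a cascade by a random sign of level 0 does not change $\mathcal P_\beta$, so we take all cascades symmetric. We identify $x$ with its untilted moments
$$x_r(t)=E\big[x^1\cdots x^r\mid t\big],\qquad r=2,4,\dots$$
Then $T$ multiplies $x_r$ by $c_r$. Define
$$\langle x,y\rangle_0=\sum_r\frac1rE\,x_r(t)y_r(t),\qquad \langle x,y\rangle=\langle x,Ty\rangle_0 .$$
Expanding the logarithm gives $\psi(x,y)=-\langle x,y\rangle_0$.

Let $\mathcal H_0$ be the closed span, for $\|\cdot\|_0$, of the cascades with $\sup|x|<1$. Let $\mathcal H$ be the closed span of all cascades for $\|\cdot\|$, and let $\mathcal K\subset\mathcal H$ be the closure of the set of cascades. Both spaces are graded by $r$, since cascades can be rescaled. The map $T:\mathcal H\to\mathcal H_0$ is a contraction. Mixing at level 0 shows that $\mathcal K$ is convex.

For $r\ge1$ replicas and $m\le\min t$, put
$$\eta_m(t)=E\big[x^1\cdots x^r\mid t,\ (\omega_\ell)_{m_\ell\le m}\big],$$
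with $\min t=1$ if $r=1$. The *state* at level $m_\ell$ is the nested conditional law of $x$ given $\omega_0,\dots,\omega_\ell$. By Stone–Weierstrass and downward induction on $\ell$, the numbers $\eta_{m_\ell}(t)$ determine it. In the same way, on a fixed grid of levels the moments determine the nested law, and the cascades form a compact set.

Applying Lemma 1 to the three terms of a squared distance gives:
$$\text{moving the levels by at most $s$ moves $x$ by at most $C\sqrt s$ in }\mathcal H. \tag{2}$$
Hence $\mathcal K$ is compact.

### C. The iterative approach

Let $x\oplus y$ be $(x+y)/(1+xy)$ under the tilt by $\ln(1+xy)$. This is the merging of two branches, with the reweighting of states. It is commutative, associative and affine in each argument. The chain rule gives $\psi(x,y,z)=\psi(y,z)+\psi(x,y\oplus z)$.

**Lemma 2.** *For every cascade $z$ there is a self-adjoint contraction $S_z$ of $\mathcal H_0$ with*
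$$\langle x,S_zy\rangle_0=\langle x,y\oplus z-z\rangle_0=\psi(x,z)+\psi(y,z)-\psi(x,y,z).$$
*These operators commute, are affine in $z$, and satisfy $S_{z\oplus z'}=S_zS_{z'}$.*

*Proof.* Suppose first that $\sup|z|<1$. The right side is symmetric in $x,y$, so $y\mapsto y\oplus z-z$ extends to a well defined symmetric operator on the span of the bounded-away-from-one cascades. The product rule is associativity.

For $\zeta$ in this span, $a_j=\|S_z^j\zeta\|_0^2$ is log-convex by Cauchy–Schwarz. It is bounded, because $S_z^{2j}=S_{z'}$ for a cascade $z'$, and $\psi(x,\cdot)$ is bounded when $\sup|x|<1$. Hence $a_1\le a_0$. For general $z$, take the weak limit of $S_{\lambda z}$ as $\lambda\uparrow1$. ∎

Expanding $\ln(1+\sum_\alpha W_\alpha(xy+yz+zx)^\alpha)$ gives, for $\zeta,\zeta'$ of degrees $r,r'$,
$$\langle\zeta,S_z\zeta'\rangle_0=\sum_{j}a_{rr'j}\,E\big[\zeta(t|_I)\,\zeta'(t|_{I'})\,z(t|_{I\triangle I'})\big]. \tag{3}$$
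Here $|I|=r$, $|I'|=r'$, $|I\cap I'|=j$, and the $a_{rr'j}$ are numerical constants.

It is convenient to make each spin a variable of the cascade. Fix a small $\kappa>0$. Let $A$ be a uniform sign, drawn at a level which is itself chosen uniformly in $[1-2\kappa,1-\kappa]$. All operations extend to this mixture by linearity.

We have $S_A\ge0$. Indeed, let $y$ be a sign at a fixed positive level, multiplied by $\lambda<1$. As $\lambda\uparrow1$, the cascade $y\oplus y$ tends to that sign, and $S_{y\oplus y}=S_y^2$.

Define
$$\mathcal Rx=\sum_d\frac{dp_d}{\bar d}\,A\oplus(Tx)^{\oplus(d-1)},\qquad \Psi(x)=\frac1{\bar d}\sum_dp_d\,\psi(A,Tx,\dots,Tx),$$
$$\mathcal P^A_\beta(x)=\ln2+\frac{\bar d}2E\ln\cosh\beta J+\bar d\Big(\Psi(x)+\frac12\|x\|^2\Big).$$
If all levels in $[1-2\kappa,1)$ are moved to 1, the vertex terms of $\mathcal P^A_\beta$ and $\mathcal P_\beta$ coincide. Lemma 1 thus gives
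$$|\mathcal P^A_\beta-\mathcal P_\beta|\le C\kappa . \tag{4}$$
By multilinearity and Lemma 2, these maps extend continuously to $\mathcal K$. Their derivatives along segments of $\mathcal K$ are
$$\nabla\Psi=-\mathcal Rx,\qquad D\mathcal R(x)=H_x:=\bar d^{-1}S_A\,g''(S_{Tx})\,T .$$
The operator $H_x$ is self-adjoint on $\mathcal H$, with norm at most $\bar k$. The spectral theorem for commuting operators, together with $S_A\ge0$ and (G), shows that
$$x\mapsto\langle\delta,H_x\delta\rangle\ \text{ is convex on }\mathcal K\text{ for each }\delta. \tag{5}$$
This is our only use of (G).

We can also write $H_x=\bar kS_{z(x)}T$, where $z(x)$ is a mixture of the cascades $A\oplus(Tx)^{\oplus(d-2)}$. If $\Pi$ projects on the degrees $r\le r_0$, then
$$\|H_x-\Pi H_x\Pi\|\le C\sqrt{c_{r_0}}. \tag{6}$$
Write $x^n\Rightarrow x$ if each moment converges in $L^\infty$.

**Lemma 3.** *If $x^n\Rightarrow x$ and $A$ is replaced by signs $A^n\Rightarrow A$, the corresponding operators $H$ converge in norm.*

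*Proof.* By (3) and (6), it suffices to prove uniform convergence of each moment of $z$. In the Ruelle representation, $z_r(t)$ is a conditional expectation of a ratio with denominator
$$\Big(\sum_\alpha W_\alpha\prod_i(1+\theta_ix_i^\alpha A^\alpha)\Big)^r.$$
Outside an event of small probability, $d$ and the $|J_i|$ are bounded. The inverse of the denominator is then uniformly approximated by a polynomial in the sum. Up to a uniformly small error, $z_r(t)$ is therefore a fixed finite combination of conditional expectations of products of moments of $x$ and $A$. ∎

### D. A variational formulation

Choose a dense sequence $x^{(j)}$ in $\mathcal K$, containing 0. By (2) we may take each term to be a cascade whose positive levels have been randomized, with smooth densities of disjoint compact supports in $(0,1)$. Let $x^\circ$ be a mixture of all these terms with positive weights.

The moments of $x^\circ$ are continuous. We let the weights decrease so fast that a smooth displacement of size $s$ changes the law of the levels by $O(s)$ in total variation.

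Let $x^2,x^3$ denote pointwise powers of the moment functions. They represent products of independent copies, so they belong to $\mathcal K$. Fix $\epsilon=3\gamma$ with $0<\gamma<1/4$, and let $\nu$ minimize over $\mathcal K$ the function
$$\Phi(x)=\frac12\|x\|^2+(1-\epsilon)\Psi(x)-\gamma\Big(\langle x^\circ,x\rangle+\frac12\|x\|^2+\frac14\|x^2\|^2\Big).$$
Since $x-\nabla\Phi(x)$ belongs to $\mathcal K$, the gradient vanishes at $\nu$:
$$\nu=\epsilon\bar\nu+(1-\epsilon)\mathcal R\nu,\qquad \bar\nu=(x^\circ+\nu+\nu^3)/3 . \tag{7}$$
Thus $\nu$ contains every $x^{(j)}$ with positive weight. It can be perturbed in both directions along any finite combination of them. The Hessian
$$Q_x(\delta)=(1-\gamma)\|\delta\|^2-3\gamma\|x\delta\|^2-(1-\epsilon)\langle\delta,H_x\delta\rangle$$
therefore satisfies $Q_\nu\ge0$ on all of $\mathcal H$. In particular,
$$(1-\epsilon)H_\nu\le1-\gamma . \tag{8}$$

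## IV. The absence of jumps

Let $\chi$ be smooth with compact support in $(0,1)$, and put $f_s(m)=m+s\chi(m)$. Write $x^s(t)=x(f_s(t))$, which amounts to a displacement of the levels.

**Lemma 4.** *With $\delta=\nu^s-\nu$, one has $\|\delta^2\|^2=o(s)$ as $s\downarrow0$.*

*Proof.* The logarithm of the tilted density of $r$ replicas is a signed sum of at most $2r$ partial sums from (1). The law of the level of $A$ changes by $O(s)$ in total variation. Lemma 1 then gives
$$\big\|\big(\mathcal R(x^s)-(\mathcal Rx)^s\big)_r\big\|_\infty\le Crs,$$
and the same bound for $z(x)$. Displacing (7) yields $\|\nabla\Phi(\nu^s)\|=O(s)$. By (2), $\|\delta\|^2=O(s)$.

We claim that $Q_{\nu^s}(\zeta)\ge-o(1)\|\zeta\|^2$, uniformly in $\zeta$. The first two terms of $Q$ are diagonal in $r$ and have a nonnegative sum. By (6) it therefore suffices to treat a fixed range $r\le r_0$. In that range, use (3) and the change of variables $t\mapsto f_s(t)$, which changes the density of $t$ by a factor $1+O(s)$. This gives $Q_{\nu^s}(\zeta^s)=Q_\nu(\zeta)+O(s)\|\zeta\|^2$, and the claim follows.

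Now integrate the Hessian along the segment. By (5), and by direct integration of the quartic term,
$$\langle\nabla\Phi(\nu^s),\delta\rangle=\int_0^1Q_{\nu+u\delta}(\delta)\,du\ \ge\ \frac{Q_\nu(\delta)+Q_{\nu^s}(\delta)}2+\frac\gamma2\|\delta^2\|^2 .$$
The left side is $O(s^{3/2})$, and the first term on the right is at least $-o(s)$. ∎

We now turn this into uniform continuity. A *box* $\mathsf B$ is a product of intervals of heights inside one ordered binary shape. Let $m_{\mathsf B}$ be its lowest height. For one replica we use the trivial box, with $m_{\mathsf B}=1$.

Let $\eta_m(\mathsf B)$ be the average of $\eta_m(t)$ over the box, and put
$$\Gamma^x_{\mathsf B}(m)=E\,\eta_m(\mathsf B)^2 .$$
This is nondecreasing, because $\eta_m(\mathsf B)$ is a martingale. It is also the average of $x_{2r}$ over two members of $\mathsf B$ joined at height $m$. It is thus defined almost everywhere for $x\in\mathcal K$, and
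$$\int_0^{m_{\mathsf B}}|\Gamma^x_{\mathsf B}-\Gamma^y_{\mathsf B}|^2\le C_{\mathsf B}\|x-y\|^2,\qquad \int_0^{m_{\mathsf B}}|\Gamma^x_{\mathsf B}-\Gamma^y_{\mathsf B}|^4\le C_{\mathsf B}\|(x-y)^2\|^2 . \tag{9}$$

Suppose that $\Gamma^\nu_{\mathsf B}$ had a jump in $(0,m_{\mathsf B})$. Take $\chi$ supported in that interval and equal to 1 near the jump. The second integral, for $\nu^s$ and $\nu$, would be at least a constant times $s$, contradicting Lemma 4. Hence $\Gamma^\nu_{\mathsf B}$ extends continuously to $[0,m_{\mathsf B}]$.

Call a sequence of cascades $x^n\to\nu$ *proper* if $\Gamma^{x^n}_{\mathsf B}(0)\to\Gamma^\nu_{\mathsf B}(0)$ for every box, and the same holds at $m=1$ for the trivial box.

Proper sequences exist. Start from any approximating sequence and let $a_n\to0$ slowly. Move the levels below $a_n$ to 0, and average $x^n$ over the variables above $1-a_n$. On the moments, this clamps every $t_{ab}$ to $[a_n,1-a_n]$.

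**Lemma 5.** *Each $\nu_r$ has a continuous version on the compact set of ultrametric matrices, and $x^n\Rightarrow\nu$ for every proper sequence.*

*Proof.* By monotonicity, $\Gamma^{x^n}_{\mathsf B}$ converges uniformly on $[0,m]$ for each $m<m_{\mathsf B}$, and on $[0,1]$ for the trivial box. We show by induction on $r$ that $(m,t)\mapsto\eta^n_m(t)\in L^2$ is asymptotically equicontinuous. For $r=1$ this follows from $E|\eta_{m'}-\eta_m|^2=|\Gamma(m')-\Gamma(m)|$.

Let $r>1$ and $t^n\to t$. Along a subsequence, $t^n$ splits at its lowest height into two fixed groups of replicas, and so does $t$. At that height $\eta$ is the product of its values for the two groups. The induction hypothesis and conditional expectation give continuity in $t$.

For continuity in $m$ near a point $m<1$, we may now replace $t$ by a small nearby box with $m_{\mathsf B}>m$, and use $\Gamma_{\mathsf B}$ as for $r=1$. Near $m=1$, we may replace $t$ by the matrix of ones and use the case $r=1$.

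Taking expectations, the functions $x^n_r$ are asymptotically equicontinuous. They converge in $L^2$ for a measure of full support, hence uniformly to a continuous limit. ∎

Let $\mathcal K_a$ be the set of cascades with no level in $(0,a)\cup(1-a,1)$. For these, $\Gamma$ is constant on the two end intervals. By (9) and Lemma 5,
$$a_n\to0,\quad x^n\in\mathcal K_{a_n},\quad \|x^n-\nu\|=o(\sqrt{a_n})\qquad\text{imply}\qquad x^n\Rightarrow\nu. \tag{10}$$

## V. Solving the equations with finitely many steps

### A. A stable fixed point

The moments of $\nu$ and $\bar\nu$ are continuous and are uniform limits of moments of cascades. Clamping the heights to $[a,1-a]$ changes the $r$-th moment by $o(1)$, on an event of probability at most $r^2a$. Both vectors are thus at distance $o(\sqrt a)$ from $\mathcal K_a$.

For each small $a$, we can therefore choose:

- a radius $\varrho=o(\sqrt a)$;
- a finite grid in $[a,1-a)$, with mesh tending to zero, which carries a cascade within $\varrho$ of $\nu$;
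- a rounding $A'$ of $A$ to the grid, with levels still at least $1-2\kappa$;
- a cascade $\bar x$ on the grid, close to $\bar\nu$, whose variables take finitely many values.

Let $\mathcal R'$ be the iteration with $A'$, and put $\mathcal Mx=\epsilon\bar x+(1-\epsilon)\mathcal R'x$. By (7), the choices can be made so that $\|\mathcal M\nu-\nu\|\le\gamma\varrho/2$.

Let $\mathcal B$ be the convex hull of $\nu$ and of the elements of $\mathcal K_a$ within $2\varrho$ of $\nu$. By (8), (10) and Lemma 3, for small $a$ we have $(1-\epsilon)H_x\le1-\gamma/2$ on $\mathcal B$. This holds for $A'$, and also after its levels are moved by less than one mesh.

Put $\lambda=1/(1+\bar k)$ and $\mathcal L=(1-\lambda)\,\mathrm{id}+\lambda\mathcal M$. Then
$$0\le D\mathcal L\le\alpha:=1-\lambda\gamma/2\qquad\text{on }\mathcal B. \tag{11}$$
It follows that $\mathcal L$ maps the grid cascades within $\varrho$ of $\nu$ into themselves, and contracts them. Its fixed point satisfies
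$$x^*=\epsilon\bar x+(1-\epsilon)\mathcal R'x^*,\qquad \mathcal P^{A'}_\beta(x^*)\le p(\beta)+C(\epsilon+\kappa). \tag{12}$$
The inequality follows from (4) and the minimality of $\nu$, once $a$ is small enough. We now fix $a$.

### B. The measure on the infinite tree

Equation (12) is the cavity equation of the following model.

- Each link of the Galton–Watson tree has a label and a coupling, and is *cut* with probability $\epsilon$.
- Each endpoint of a cut link receives a *source*, which is an independent copy $\theta'\bar x$ of $T\bar x$.
- Each spin $\sigma_i$ is an independent copy of $A'$.

The tree, labels, couplings, cuts, factors $\theta'$ and levels of the spins are variables of level 0. We call all the variables just listed *local*. The tilt is by
$$Y=\beta\sum_{e\text{ uncut}}J_e\sigma_e+\sum_{\text{sources}}\ln(1+\theta'\bar x\sigma_i).$$

On a finite subtree, replace each missing branch by a copy of $Tx^*$ and use (1). By the chain rule, a branch acts on the rest only through the successive states of its output. By (12), these have the same law as for $x^*$. The finite volume laws are therefore consistent.

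They define a law $\mu$ on a half-tree, and a law $\mathbb P$ on the whole tree. The law $\mathbb P$ is unimodular, that is, invariant under change of root. It is also invariant under gauge transformations of $(\sigma,J,\theta')$.

Across a link, $\mathbb P$ has a density $D$ with respect to the product of two copies of $\mu$ and the untilted law of the variables of that link. This density depends only on those variables and on the two sequences of root states. Moreover $|\ln D|$ is bounded by a constant times the sum of the absolute couplings on the link and its sources. Thus $D$ and $1/D$ have all moments.

### C. The boundary is forgotten

For $\ell\ge1$, give each local variable of level $m_\ell$ an independent uniform time in $[0,1]$. Let $\mathcal G_u$ contain the local variables of lower levels, and those of level $m_\ell$ with times at most $u$, together with these times.

**Lemma 6.** *Under $\mu$, the root state at level $m_\ell$ is a function of the local variables of levels at most $m_\ell$. For $\ell\ge1$ and any bounded function $\phi$ of the root states up to that level, $u\mapsto E[\phi\mid\mathcal G_u]$ is continuous in $L^2$.*

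*Proof.* The iterate $\mathcal L^j$ explores a random finite subtree, stopping at each message with probability $1-\lambda$. Its leaves carry copies of $x^*$. It suffices to treat the root variables $\eta=\eta_{m_\ell}(t)$.

*Level zero.* Let $x^{[s]}$ be $x^*$ with $\omega_0$ moved to a small level $s$. By (2) and (11),
$$\|D\mathcal L(x^*)^j(x^{[s]}-x^*)\|\le C\alpha^j\sqrt s .$$
The vector on the left is the expected sum, over the leaves, of the change produced by replacing that one leaf.

Evaluate it on two genealogies lying in the same grid cells as $t$, joined below $s$. This event has probability of order $s$. As $s\to0$, the value on it tends to $-E\sum_{\text{leaves}}\mathrm{Var}_{\text{leaf}}\,\eta$, where each variance is over the variable $\omega_0$ of one leaf. This sum is therefore $O(\alpha^j)$.

Variables of level 0 are not tilted. The Efron–Stein inequality shows that the expected variance of $\eta$, given the explored local variables, tends to zero.

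*Positive levels.* Fix $u$. In $\bar x$ and $A'$, move to $m_\ell+s$ the variables of level $m_\ell$ whose times exceed $u$. Iterate the resulting map $j$ times from two initial cascades: $x^*$, and $x^*$ with its level $m_\ell$ moved to $m_\ell+s$. For fixed $j$ and small $s$, all the iterates lie in $\mathcal B$. By (2) and (11), the two results differ by at most $C\alpha^j\sqrt s$.

Evaluate their difference on two genealogies as before, now joined in $(m_\ell,m_\ell+s)$. Letting $s\to0$ gives
$$E\big(E[\eta\mid\mathcal G^+_{u,j}]\big)^2-E\big(E[\eta\mid\mathcal G^-_{u,j}]\big)^2\le C\alpha^j .$$
Here $\mathcal G^-_{u,j}$ contains the exploration, everything at lower levels, and the revealed variables of the explored subtree. The field $\mathcal G^+_{u,j}$ also contains the states of the leaves at level $m_\ell$.

By induction, the states at lower levels are functions of local variables. The Markov property then places $E(E[\eta\mid\mathcal G_u])^2$ between the two terms above. Both terms are continuous in $u$, which proves the continuity. At $u=1$ the first term is $E\eta^2$, which proves the measurability. ∎

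## VI. The comparison with the finite lattice

A random labelling of $G_N$ *converges* to a process on the tree if the law of the labelled ball around a uniform vertex converges weakly, for every radius. The variables of a link are assigned to one of its endpoints by a fair coin. In this section, constants $C$ depend only on $\beta,P,g$.

### A. Placing the cavity solution on the lattice

Put independent variables of level 0 on $G_N$. By Lemma 6 and the form of $D$, condition (H) of the Appendix holds at each later level. Corollary A1, applied level by level, gives a labelling $Z_N$ which converges to a configuration $Z$ of law $\mathbb P$.

We next resample the couplings with the spins fixed. On the tree, put
$$X_e=\varphi^{-1}(J_e\sigma_e),\qquad q^\ell_e=\sigma_e\,E[\sigma_e\mid\text{variables of levels}\le m_\ell].$$
Given all other local variables, any finite family of the $X_e$ has a density, with respect to the standard Gaussian, proportional to
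$$\exp\Big(-\sum_eU(X_e)+\sum_{\ell<L}w_\ell(Y-Y_\ell)\Big).$$
This follows from (1) and Lemma 6.

Each $Y-Y_\ell$ is concave in the variables $J_e\sigma_e$. On uncut links its derivatives are $\beta(1-q_e^\ell)\in[0,2\beta]$. The conditional law is therefore strongly log-concave, with constant $\vartheta$. Its logarithmic derivative relative to the Gaussian is the bounded variable
$$b_e=-U'(X_e)+\beta\varphi'(X_e)\,1_{e\text{ uncut}}\sum_{\ell<L}w_\ell(1-q_e^\ell). \tag{13}$$

Let $\mathcal T$ be the intersection, over finite sets $\Lambda$ of links, of the σ-fields generated by everything except $X_\Lambda$. Draw a second copy of $X$, conditionally independent of the first given $\mathcal T$. From now on $X$ denotes this second copy, and $q^\ell,b$ are computed with it. Substituting it for the first copy preserves $\mathbb P$.

We check (H) for the observation of $X$ through Brownian bridges, with environment $Z$. Make the same construction under the product measure of Section V.B. The density across a link becomes the product of two copies of $D$, divided by $E[D\mid\mathcal T]$. It has all positive and negative moments.

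On each side, the finite marginals of $X$ given $Z$ are strongly log-concave, by Prékopa's theorem and reverse martingale convergence. After finitely many bridges have been observed up to time $u$, the Brascamp–Lieb inequality bounds the conditional covariance of their endpoints by $1/\vartheta$. Hence, for bounded $\phi$,
$$\frac d{du}E\big(E[\phi\mid Z,y(u)]\big)^2=\frac{E\,|\mathrm{Cov}(\phi,X\mid Z,y(u))|^2}{(1-u)^2}\le\frac{\|\phi\|_\infty^2}{\vartheta(1-u)^2}.$$
This bound does not depend on the number of bridges. It gives the required continuity on $[0,1)$, and martingale convergence gives it at $u=1$.

Corollary A2 now provides $X^N$ such that $(Z_N,X^N)$ converges to $(Z,X)$ and
$$\limsup\frac{\mathrm{KL}_N}M\le\frac12\int_0^1Ev_e(u)^2\,du,\qquad v_e(u)=E[b_e\mid Z,y|_{[0,u]}]. \tag{14}$$
Here $\mathrm{KL}_N$ is the mean relative entropy of $X^N$, given $Z_N$, with respect to the standard Gaussian.

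### B. The drift is local

On $G_N$, let $y$ be a Brownian bridge from 0 to $X^N$, and let $\mathcal F_u$ be generated by $Z_N$ and $y|_{[0,u]}$. Föllmer's representation [12] states that
$$dy=v^N\,du+d\mathsf W,\qquad \frac12E\int_0^1|v^N|^2=\mathrm{KL}_N,$$
where $\mathsf W$ is a Brownian motion and $v^N$ is a martingale in this filtration.

Let $b^N$ be any uniformly bounded function of $(Z_N,X^N)$ which converges, jointly with them, to $b$. We claim that
$$E\int_0^1\big|v^N(u)-E[b^N\mid\mathcal F_u]\big|^2du=o(N). \tag{15}$$

Let $\hat v$ be a bounded adapted drift, piecewise constant in time, given by continuous local functions. Then $E\int v^N\!\cdot\hat v\,du=E\int\hat v\cdot dy$, which passes to the local limit. Together with (14), this gives
$$\limsup\frac1ME\int|v^N-\hat v|^2\le E\int|v_e-\hat v_e|^2 .$$
The right side can be made arbitrarily small. Since $v_e(u)\to b_e$ as $u\to1$, the average of $M^{-1}E|v^N(u)-b^N|^2$ over $[u_0,1]$ tends to zero when $N\to\infty$ and then $u_0\to1$. The expression inside the norm in (15) is a martingale, so its second moment increases with $u$. This proves (15).

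### C. Two entropy inequalities

Order the variables on the tree by level, and then by time. Let $\mathsf s\le\ln2$ be the mean conditional entropy of the root spin given all earlier variables. This number enters two inequalities, in opposite directions.

The first is
$$\mathrm{KL}_N+E\sum_eU(X^N_e)\ \ge\ N(\ln2-\mathsf s-C\epsilon)-o(N). \tag{16}$$
The left side is the relative entropy of $X^N$, given $Z_N$, with respect to its untilted product law.

Let $\Xi$ consist of the labels, cuts, spin levels and source variables in $Z_N$, with each $\theta'$ replaced by $\theta'\sigma_i$. Draw fresh uniform spins $\varsigma$, and put
$$\hat J_e=\varphi(X_e^N)\varsigma_e,\qquad \hat\theta'=\theta'\sigma_i\varsigma_i .$$
By gauge invariance, this labelling also converges to $\mathbb P$. By symmetry of the couplings and convexity of relative entropy, the left side of (16) is at least
$$I(\hat J;\varsigma\mid\Xi)=N\ln2-\mathrm{Ent}(\varsigma\mid\hat J,\Xi).$$

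Revealing $\varsigma$ at the endpoints of cut links costs at most $2\epsilon M\ln2$, and determines all the $\hat\theta'$. Now apply the chain rule in the order of levels and times. Bound each conditional entropy by the logarithmic loss of a continuous local predictor based on earlier variables. In the local limit, such predictors approach the loss $\mathsf s$. This proves (16).

For the second inequality, define on $G_N$
$$V(\tau)=\ln\sum_\sigma\exp\Big(\beta\sum_e\tau_e(\sigma_e-1)\Big)\ \ge0 .$$
Fix $\ell$. Start from $Z_N$ with the resampled couplings, keep the variables of levels at most $m_\ell$, and redraw the others using Corollary A1. Call the new spins $\sigma'$. By part (i) of that corollary,
$$q_e^{N,\ell}=E[\sigma_e\sigma'_e\mid Z_N,X^N]$$
converges, jointly with $(Z_N,X^N)$, to $q_e^\ell$.

Let $\Sigma_\ell$ be the entropy of the conditional law of $\sigma'$ given $(Z_N,X^N)$. If $m_\ell<1-2\kappa$, every spin is redrawn. Condition further on all the randomness except the coins used to draw the spins. The chain rule and part (ii) then give $E\Sigma_\ell\ge N\mathsf s-o(N)$.

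The Gibbs variational inequality, applied to the law of $\sigma\sigma'$, gives for every $\tau$
$$V(\tau)\ge\Sigma_\ell-\beta\sum_e\tau_e(1-q_e^{N,\ell}).$$
Average these inequalities with the weights $w_\ell$, whose sum is less than one. We obtain
$$V(\tau)\ge\Sigma-\sum_ek_e\tau_e,\qquad k_e=\beta\sum_{\ell<L} w_\ell(1-q_e^{N,\ell})\in[0,2\beta], \tag{17}$$
with $E\Sigma\ge(1-2\kappa)N\mathsf s-o(N)$.

On the tree, $J_e$ has level 0, so $E[J_e\sigma_e(1-q_e^\ell)]=0$. The entropy bound (14) supplies uniform integrability, and hence
$$E\sum_ek_e\varphi(X_e^N)=o(N). \tag{18}$$

### D. The true Gibbs measure

Consider now the original spin glass on $G_N$. Draw its couplings and a Gibbs sample, and put $\xi_e=\varphi^{-1}(J_e\sigma_e)$. Given the labels, gauge invariance shows that $\xi$ has density
$$2^Ne^{-\mathcal W(\xi)},\qquad \mathcal W(\xi)=\sum_eU(\xi_e)+V(\varphi(\xi)),$$
with respect to the standard Gaussian.

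The first two derivatives of $\mathcal W$ are bounded, so its Föllmer drift $v^*$ is Lipschitz. We may therefore construct $\xi$ with the labels of $Z_N$ and the Brownian motion $\mathsf W$ of Section VI.B. With $\Delta=v^*-v^N$,
$$\xi-X^N=\int_0^1\Delta\,du,\qquad N\ln2=\frac12E\int_0^1|v^*|^2+E\mathcal W(\xi). \tag{19}$$

Put $\tilde b_e=-U'(X_e^N)+k_e\varphi'(X_e^N)$. By (17), the convexity of $U$ and the bound on $\varphi''$,
$$\mathcal W(\xi)\ge\Sigma+\sum_e\big[U(X_e^N)-k_e\varphi(X_e^N)\big]-\tilde b\cdot(\xi-X^N)-\frac{1-\vartheta}2|\xi-X^N|^2 .$$
Insert this in (19), expand $|v^N+\Delta|^2$, and use (16) and (18). The terms $N\ln2$ cancel, and the terms containing $\mathsf s$ cancel up to $C\kappa N$. There remains
$$\frac\vartheta2E\int|\Delta|^2+E\int(v^N-\tilde b)\cdot\Delta\ \le\ C(\epsilon+\kappa)N+o(N).$$

By (13), we may take $b^N=\tilde b$ on uncut links and $b^N=-U'(X^N)$ on cut links. Then $E|\tilde b-b^N|^2\le C\epsilon N$. Since $\Delta$ is adapted, (15) and Cauchy–Schwarz give
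$$\limsup\frac1NE|\xi-X^N|^2\le C(\epsilon+\kappa).$$
Finally $F_N'(\beta)=N^{-1}E\sum_e\varphi(\xi_e)$, so
$$\limsup_N\Big|F_N'(\beta)-\frac{\bar d}2E_{\mathbb P}[J_e\sigma_e]\Big|\le C\sqrt{\epsilon+\kappa}. \tag{20}$$
The parameters $\epsilon,\kappa$ are arbitrary. Thus $F'_N(\beta)$ has a limit $\mathsf e(\beta)$, which does not depend on the sequence of graphs.

### E. The value of the free energy

Put $\mathsf j(x,y)=\partial_\beta[E\ln\cosh\beta J-\langle x,y\rangle]$, at fixed moments. It is affine in each argument and bounded by $E|J|$.

On an uncut link, the mean of $J_e\sigma_e$ is $\mathsf j(\mathcal R'x^*,\mathcal R'x^*)$. By the chain rule and (12),
$$\partial_\beta\mathcal P^{A'}_\beta(x^*)=\bar d\,\mathsf j(x^*,\mathcal R'x^*)-\frac{\bar d}2\mathsf j(x^*,x^*)=\frac{\bar d}2E_{\mathbb P}[J_e\sigma_e]+O(\epsilon).$$
The second derivative in $\beta$ is bounded uniformly over cascades, since $|\partial_\beta^2\mathcal EY|$ is at most the tilted mean of $|\partial_\beta^2Y|+(\partial_\beta Y)^2$.

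Use $x^*$ as a trial cascade at a nearby $\beta'$. By (4), (12) and (20), letting $\epsilon,\kappa\to0$,
$$p(\beta')\le p(\beta)+(\beta'-\beta)\,\mathsf e(\beta)+C(\beta'-\beta)^2 .$$
The argument applies at every smaller positive $\beta$ as well. The function $p$ is Lipschitz, so $p'=\mathsf e$ almost everywhere on this range. Since $p(0)=F_N(0)=\ln2$, integration proves Theorem 1. ∎

## VII. Conclusion

Under (G) and for admissible couplings, the free energy does not depend on how the tree is closed. Bipartite graphs, explicit graphs of large girth and random graphs with the same local limit all give the Mézard–Parisi value.

Two limitations should be stated. Binary couplings, which are those studied numerically in [1], are outside the convexity argument of Section VI. Undiluted regular lattices of odd degree at least five fail (G), which we use to exclude jumps. We have proved neither locality nor its failure in these cases.

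## Appendix: Sampling on a tree-like graph

Let $(Z,y)$ be a unimodular process on the tree. The *environment* $Z$ includes the tree itself. Each vertex has an *observation* $y_i(u)$, $0\le u\le1$, which is trivial at time 0 and has no discontinuity at any fixed time. We extend it as a constant after time 1.

**(H)** Across a typical link, the law of $(Z,y)$ has a density $D$ with respect to a product $\mu_1\otimes\mu_2$ of laws on the two sides. Both $D$ and $1/D$ have all moments. Moreover, $D$ is measurable for a product $\mathcal A_1\otimes\mathcal A_2$ such that, on side $k$, the map
$$u\mapsto E_{\mu_k}[\phi\mid Z,\,y|_{[0,u]}]$$
is $L^2$-continuous for every bounded $\mathcal A_k$-measurable $\phi$.

**Theorem A.** *Under (H), there are equivariant algorithms which know $Z$, use independent randomness and finitely many rounds of communication, and approximate the conditional law of $y$ given $Z$ on every ball, in mean total variation.*

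Suppose now that $Z_N$ converges to $Z$.

**Corollary A1.** *Let $y$ reveal finite-valued variables at independent uniform times, and assume (H). These variables can be drawn on $G_N$ so that they converge jointly with $Z_N$. In addition:*

*(i) conditional expectations given $Z_N$ of bounded continuous local functions converge jointly to those given $Z$;*

*(ii) the variables are drawn in the order of their times, by fresh coins whose biases depend on $Z_N$, on earlier variables and on auxiliary randomness. These biases converge jointly to the conditional probabilities on the tree.*

**Corollary A2.** *Let $y_e$ be independent Brownian bridges from 0 to $X_e$, and assume (H). Suppose that the conditional density of $X_e$ given everything else, relative to the Gaussian, has bounded logarithmic derivative $b_e$. Then there are $X^N$, converging jointly with $Z_N$, which satisfy (14).*

*Proof of the theorem.* Fix a step $h$ and use $\lceil2/h\rceil$ rounds. The ideal message $\mathsf m_{ij}(n)$ contains, for each vertex on the side of $i$ at distance $r$ from $i$, its observation up to time $(n-r)h$. It is thus determined by $y_i|_{[0,nh]}$ and the other messages received by $i$ in round $n-1$. All information quantities and kernels below are conditional on $Z$.

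*Step 1: simultaneous messages share little information.* We show that
$$\iota_{ij}=\sum_nI\big(\mathsf m_{ji}(n);\mathsf m_{ij}(n+1)\mid\mathsf m_{ji}(n-1),\mathsf m_{ij}(n-1)\big)$$
tends to zero in mean as $h\to0$.

Let $D_{n,n'}$ be the conditional expectation of $D$, under the product measure, given $Z$ and the two messages at rounds $n,n'$. Let $\Delta_1$ and $\Delta_2$ be the increments from $n-1$ to $n$ in the first index, and from $n-1$ to $n+1$ in the second. Bounding relative entropy by $\chi^2$ gives
$$E\iota_{ij}\le\sum_nE_{\mu_1\otimes\mu_2}\frac{(D_{n-1,n-1}\,\Delta_1\Delta_2D-\Delta_1D\,\Delta_2D)^2}{D_{n-1,n-1}\,D_{n,n-1}\,D_{n-1,n+1}} .$$
Doob's inequality, applied in each index, bounds all moments of $\sup D_{n,n'}^{\pm1}$. It thus suffices to show that
$$\sum_n(\Delta_1\Delta_2D)^2\qquad\text{and}\qquad\sum_n(\Delta_1D)^2(\Delta_2D)^2$$
tend to zero in $L^2$.

After separating even and odd $n$, these increments are martingale differences along increasing paths of indices, or differences of two such. Burkholder's inequality bounds their square functions in $L^p$ by $C_p\|D\|_p$, uniformly in $h$. By approximation, we may therefore replace $D$ by a finite sum of bounded products $\phi_1\otimes\phi_2$. For those it suffices to prove convergence in $L^1$.

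The expectations are then bounded by sums of the form $\sum_nE(\Delta_1\phi_1)^2E(\Delta_2\phi_2)^2$. As $h\to0$, the second moment of the conditional mean of $\phi_k$ at round $\lfloor u/h\rfloor$ converges to its value for the undelayed observation at time $u$. These functions are monotone in $u$, and their limit is continuous by (H). The largest increment therefore tends to zero, and so do the sums.

*Step 2: an approximate local rule.* Let $K_{ji}$ be the channel which produces $\mathsf m_{ji}(n)$ with its true conditional law, given both message histories on the link up to round $n-1$.

The *normal rule* at $i$ draws the next piece of $y_i$ with its true conditional law, given its own past and the messages already received. It then sends the ideal messages.

Let this rule interact with independent channels $K_{ji}$. By the chain rule, the relative entropy of the true law at $i$ with respect to the resulting law is at most $\sum_j\iota_{ij}$. Similarly, the true law on a link has relative entropy at most $\iota_{ij}$ with respect to $K_{ij}K_{ji}$.

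Let $\hat K_{ij}$ be the channel formed by the normal rule at $i$ and the other incoming channels. By Pinsker's inequality, $\hat K_{ij}K_{ji}$ and $K_{ij}K_{ji}$ are at a total variation distance $\delta_{ij}$ which tends to zero in probability.

*Step 3: an exact correction.* Small errors could accumulate along the tree, so we make each outgoing channel exactly equal to $K_{ij}$.

Fix $\varepsilon>0$. Each vertex initially *fails* with probability $\varepsilon$. Otherwise it follows the normal rule, but fails just before sending if a proposed message would make $\hat K_{ij}/K_{ij}$ exceed $1/(1-\varepsilon)$ on some link.

Consider the measure on outgoing histories for which $i$ has not failed. It is dominated by $K_{ij}$ at every round. At round $n$, given the past on the link, a failed vertex sends a message according to the normalized difference between $K_{ij}$ and this measure. If the channel was exact up to round $n-1$, the mass of this difference is precisely the mass of failure.

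The outgoing channel is thus exact up to round $n$, provided the incoming channels are exact up to round $n-1$. Distinct branches of a tree use independent randomness, so induction shows that all channels are exact.

Vertex $i$ fails with probability at most $\varepsilon+\sum_j\delta_{ij}/\varepsilon$. When no vertex in a ball fails, the messages received at its centre report the actual observations in that ball. Step 2 now proves the theorem, on letting $h\to0$ and then $\varepsilon\to0$. ∎

*Proof of Corollary A1.* Under the normal rule, the times remain independent and uniform, and each value is drawn by a coin. A failed vertex completes its own values arbitrarily. By martingale convergence, the biases approach the conditional probabilities given all earlier variables.

For fixed $h,\varepsilon$, each bias is a measurable function of $Z$, auxiliary randomness, and earlier variables within a bounded distance. For each of the finitely many values of those variables, approximate it in probability by a continuous local function of the other arguments. The resulting rule can be run on $G_N$, and its conditional expectations given $Z_N$ are local. Local convergence and a diagonal choice of the approximations give (i) and (ii). ∎

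*Proof of Corollary A2.* Gaussian integration by parts shows that, under the normal rule, $y_e$ is a Brownian motion with drift equal to the conditional mean of $b_e$ given the information at its vertex. Within a round this is a finite dimensional equation with bounded drift, which has a strong solution. A failed vertex uses zero drift.

Under the true law, this drift has second moment at most $Ev_e(u)^2$, by Jensen's inequality. Under the algorithm the same holds up to a vanishing error, because the drifts are bounded and the laws are close in total variation.

Approximate the drifts in $L^2$ by bounded adapted continuous local functions of $Z$ and the driving randomness, and run them on $G_N$. By Girsanov's theorem, the relative entropy of the endpoint is at most half the expected integral of the squared drift. A diagonal choice gives (14). ∎
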